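# Distribution of Mutual Information near Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Dirichlet prior, the mutual information $I$ of an $r\times s$ contingency table has a posterior density. Hutter and Zaffalon argued that near zero this density is proportional to $I^{(r-1)(s-1)/2-1}$ for every prior, and they left the coefficient open. This paper asks what the table looks like given that $I$ is small. The answer is that it may empty whole rows and columns, and be independent on the rectangle that remains. For all positive counts, from complete or incomplete data, the density is shown to be asymptotic to $C\,I^{\lambda-1}(\ln\frac1I)^\mu(\ln\ln\frac1I)^\kappa$. Here $\lambda$ is a minimum over rectangles, and $\mu,\kappa$ are determined by the minimizers. When the whole table is the only minimizer, the proposed law holds and its coefficient is found in closed form. This is always so for Jeffreys' prior. For Perks' prior the law can fail at every table size, and deciding from the data whether its exponent is correct is coNP-complete.

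## 1 Introduction

Take an $r\times s$ contingency table whose cells have unknown chances $\boldsymbol\pi=(\pi_{ij})$. Suppose that a prior and a sample have produced a Dirichlet posterior with parameters $\mathbf n=(n_{ij})$. The mutual information $I(\boldsymbol\pi)$ between rows and columns is then a random variable, with a density $p(I|\mathbf n)$. We ask: *given that $I$ is almost zero, what does the table of chances look like?*

A table can make $I$ small in two ways. It can tune its $d:=(r-1)(s-1)$ interaction parameters until they nearly vanish. Or it can give some rows and columns so little mass that their interactions no longer matter. Hutter and Zaffalon [HZ05, Sec. 4] sketched the first mechanism. They concluded that $p(I|\mathbf n)\propto I^{d/2-1}$ for small $I$, whatever the prior, and noted that a closed form for the coefficient was missing.

We determine the outcome of the competition between the two mechanisms. Section 2 states the resulting law, which holds for all positive counts. Section 3 derives it for the Laplace transform, and Section 4 transfers it to the density. Section 5 finds the coefficient and the limiting table. Section 6 examines when the exponent $d/2-1$ is correct, and shows that this is hard to decide. Section 7 treats incomplete samples. Section 8 draws consequences for the choice of prior and for Bayes factors.

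Earlier rigorous work on $p(I|\mathbf n)$ concerns its moments [WW95, Hut02, HZ05]. To our knowledge, the sketch just mentioned is the only treatment of its behavior at zero. The closest general results come from singular learning theory [Wat09], which Lin, Uhler, Sturmfels and Bühlmann [LUSB14] applied to small partial correlations in Gaussian models. For an analytic function, that theory gives sublevel volumes $C\varepsilon^\lambda(\ln\frac1\varepsilon)^{m}$ with an integer $m\ge0$. Mutual information is not analytic on the boundary of the simplex, and we find that it violates this form: negative fractional powers of the logarithm occur, as do iterated logarithms.

A similar competition is known in overfitted mixtures, where the Dirichlet parameter decides whether surplus components are emptied or merged [RM11, WW22]. In a table, rows and columns can both be emptied, and their interplay makes the problem combinatorial.

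## 2 Rectangles and Exponents

**Setup.** Let $r,s\ge2$. A subscript $+$ denotes summation over an index, and a set in a subscript denotes summation over that set. The counts $n_{ij}>0$ are sums of real and virtual (prior) counts. We put $n:=n_{++}$, and write $n(S)$ for the total count of a set $S$ of cells. The virtual count per cell is $1$ for the uniform prior, $\frac12$ for Jeffreys' prior and $\frac1{rs}$ for Perks' prior. We have

$$I(\boldsymbol\pi)=\sum_{ij}\pi_{ij}\ln\frac{\pi_{ij}}{\pi_{i+}\pi_{+j}},\qquad p(\boldsymbol\pi|\mathbf n)=\frac{w(\boldsymbol\pi)}{\mathcal N(\mathbf n)},\qquad w(\mathbf x):=\prod_{ij}x_{ij}^{n_{ij}-1},$$

where $\mathcal N(\mathbf a):=\prod_k\Gamma(a_k)/\Gamma(\sum_ka_k)$.

Integrals over a simplex use Lebesgue measure on all coordinates but one. We write $\Pi=3.14\ldots$, $z^+=\max(z,0)$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. The symbol $\sim$ means that the ratio tends to $1$. Unspecified constants may depend on $r$, $s$ and $\mathbf n$.

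**The three exponents.** A *rectangle* $R=A\times B$ is a product of nonempty sets of rows and columns. Its *opposite* is $R^\circ:=A^c\times B^c$, which may be empty. Its *cost* is

$$\lambda(R):=\tfrac12(|A|-1)(|B|-1)+n(R^c),\qquad\text{and we put}\quad\lambda:=\min_R\lambda(R)>0.\tag{1}$$

The first term pays for tuning inside $R$, and the second for emptying the cells outside it. Rectangles of cost $\lambda$ are called *optimal*.

Order rectangles by $A\times B\preceq A'\times B'$ if $A\subseteq A'$ and $B\supseteq B'$. A *chain* is a nonempty, totally ordered set $U$ of optimal rectangles. Put

$$\mu(U):=|U|-1-n\Big(\bigcup_{R\in U}R^\circ\Big),\qquad\mu:=\max_U\mu(U).\tag{2}$$

Finally, let $\kappa\ge0$ be the largest integer for which there are chains $U_0\subsetneq\dots\subsetneq U_\kappa$ that all attain the maximum in (2).

**The law at zero.** The next two sections prove the following.

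*For all positive counts, $I$ has a continuous density on some interval $(0,\varepsilon_0)$, and there is a constant $0<C<\infty$ such that*

$$p(I|\mathbf n)\;\sim\;C\,I^{\lambda-1}\Big(\ln\frac1I\Big)^{\mu}\Big(\ln\ln\frac1I\Big)^{\kappa}\qquad(I\to0).\tag{3}$$

We call $\mathbf n$ *regular* if the whole table is the only optimal rectangle. In that case $\lambda=d/2$ and $\mu=\kappa=0$, which is the law proposed in [HZ05].

**Two examples.** Consider

$$\mathbf n^{(1)}=\begin{pmatrix}5&5&5&0\\5&5&5&0\\5&5&5&0\\0&0&0&2\end{pmatrix}+\text{Perks' prior},\qquad\mathbf n^{(2)}=\begin{pmatrix}1&1&1/8\\1&1&1/8\\1&1&1/8\\1/4&1/4&1\end{pmatrix}.$$

For $\mathbf n^{(1)}$, the whole table costs $9/2$, so no cell with count $5$ is worth deleting. Deleting only the last row or only the last column costs $21/4$, and deleting both costs $71/16$. Hence

$$p(I|\mathbf n^{(1)})\sim C\,I^{55/16}\big(\ln\tfrac1I\big)^{-33/16}.$$

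For $\mathbf n^{(2)}$, the optimal rectangles are $R=\{1,2,3,4\}\times\{1,2\}$ and $R'=\{1,2,3\}\times\{1,2\}$, both of cost $23/8$. The chains $\{R\}$, $\{R'\}$ and $\{R,R'\}$ have values $0$, $-1$ and $0$. Hence

$$p(I|\mathbf n^{(2)})\sim C\,I^{15/8}\ln\ln\tfrac1I.$$

## 3 Asymptotics of the Laplace Transform

We study $Z(t):=E[e^{-tI}]$ as $t\to\infty$, and write $L:=\ln t$.

**Decoupling the cells.** We remove the marginal entropies by introducing auxiliary margins with Jeffreys' weight, as in the Krichevsky–Trofimov mixture [KT81]. Define

$$D(x\|m):=x\ln\frac xm-x+m\ \ge0,\qquad\gamma(x):=\frac{x^xe^{-x}}{\Gamma(x+\frac12)}.$$

By Stirling's formula, $\gamma$ is continuous and positive on $[0,\infty]$, with $\gamma(\infty)=(2\Pi)^{-1/2}$. For a positive matrix $\mathbf m$ let

$$\Psi(\mathbf m):=\int_{(0,\infty)^{rs}}w(\mathbf x)\prod_i\gamma(x_{i+})\prod_j\gamma(x_{+j})\;e^{-\sum_{ij}D(x_{ij}\|m_{ij})}\,d\mathbf x.$$

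For probability vectors $p$ and $q$ put $m_{ij}:=tp_iq_j$, and let

$$\tilde Z(t):=\frac{\sqrt{2\Pi}}{\mathcal N(\mathbf n)}\;t^{\frac{r+s-1}2-n}\iint\Psi(\mathbf m)\prod_ip_i^{-1/2}\prod_jq_j^{-1/2}\,dp\,dq.\tag{4}$$

To compare $\tilde Z$ with $Z$, substitute $\mathbf x=S\boldsymbol\pi$ with $S=x_{++}$. Then $w(\mathbf x)\,d\mathbf x=S^{n-1}w(\boldsymbol\pi)\,dS\,d\boldsymbol\pi$, and

$$\sum_{ij}D(x_{ij}\|m_{ij})=D(S\|t)+S\,I(\boldsymbol\pi)+S\,\mathrm{KL}(\pi_{\cdot+}\|p)+S\,\mathrm{KL}(\pi_{+\cdot}\|q).$$

Dirichlet's integral gives

$$\prod_i\gamma(x_{i+})\int e^{-S\,\mathrm{KL}(\pi_{\cdot+}\|p)}\prod_ip_i^{-1/2}\,dp=\frac{S^Se^{-S}}{\Gamma(S+\frac r2)},$$

and likewise for $q$. Therefore $\tilde Z(t)=\int_0^\infty Z(S)k_t(S)\,dS$, where

$$k_t(S)=\sqrt{2\Pi}\;t^{\frac{r+s-1}2-n}\,\frac{S^{n-1+2S}e^{-2S}}{\Gamma(S+\frac r2)\Gamma(S+\frac s2)}\;e^{-D(S\|t)}.$$

The fraction is $O(S^{n-1})$ everywhere, and is asymptotic to $S^{n-(r+s)/2}/(2\Pi)$ at infinity. By Laplace's method, the total mass of $k_t$ tends to $1$. For each fixed $\eta\in(0,1)$, its mass outside $|S/t-1|\le\eta$ is $O(e^{-c_\eta t})$ with $c_\eta>0$. Since $Z$ is decreasing and at most $1$,

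$$(1-o(1))\,Z((1+\eta)t)\;\le\;\tilde Z(t)\;\le\;(1+o(1))\,Z((1-\eta)t)+O(e^{-c_\eta t}).\tag{5}$$

Thus an asymptotic formula for $\tilde Z$ in powers of $t$, $L$ and $\ln L$ also holds for $Z$.

**A single cell.** For $a>0$ let $f_a(m):=\int_0^\infty x^{a-1}e^{-D(x\|m)}dx$. Then

$$f_a(m)\sim\sqrt{2\Pi}\,m^{a-\frac12}\quad(m\to\infty),\qquad f_a(m)\sim\Gamma(a)\big(\ln\tfrac1m\big)^{-a}\quad(m\to0).\tag{6}$$

The first relation is Laplace's method. For the second, write $e^{-D(x\|m)}=e^{-m}(e/x)^xe^{-x\ln(1/m)}$ and rescale $x$ by $\ln\frac1m$. The factor $(e/x)^x$ is bounded and tends to $1$ at zero.

Let $X$ have density $x^{a-1}e^{-D(x\|m)}/f_a(m)$. Since $E[X^k]=f_{a+k}(m)/f_a(m)$ for $k>0$, (6) gives

$$E[X^k]=O\big((1+m)^k\big),\qquad X\to0\ \ (m\to0),\qquad X/m\to1\ \ (m\to\infty),\tag{7}$$

with convergence in probability. Take independent variables $X_{ij}$ of this kind, with parameters $n_{ij}$ and $m_{ij}$. Then

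$$\Psi(\mathbf m)=\Theta(\mathbf m)\prod_{ij}f_{n_{ij}}(m_{ij}),\qquad\Theta(\mathbf m):=E\Big[\prod_i\gamma(X_{i+})\prod_j\gamma(X_{+j})\Big].\tag{8}$$

By (7), $\Theta$ extends to a continuous positive function on $[0,\infty]^{rs}$.

**Rows and columns as points on a line.** Put

$$u_i:=\ln\frac{p_{\max}}{p_i},\qquad v_j:=L-\ln\frac{q_{\max}}{q_j}.$$

Then $\min_iu_i=0$, $\max_jv_j=L$, and $m_{ij}=p_{\max}q_{\max}e^{v_j-u_i}$. If the two pinned coordinates are omitted, $dp\,dq=\prod_ip_i\prod_jq_j\,du\,dv$.

Split (4) according to the left-to-right order of the $r+s$ points $u_i,v_j$. Fix one order, and let $g_\nu$ denote the $r+s-1$ gaps between consecutive points. Let $A_\nu$ be the set of rows to the left of gap $\nu$, and $B_\nu$ the set of columns to its right.

Call a gap *inner* if both sets are nonempty, and *outer* otherwise. The inner gaps tile $[0,L]$. Their rectangles $A_\nu\times B_\nu$ increase strictly in the order $\preceq$ from left to right. We integrate over all gaps but one inner gap. This change of variables has Jacobian $1$.

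The distance $(v_j-u_i)^+$ is the sum of the gaps with $(i,j)\in A_\nu\times B_\nu$. Similarly, $(u_i-v_j)^+$ is the sum of the gaps with $(i,j)\in A_\nu^c\times B_\nu^c$.

By (6), $f_{n_{ij}}(m_{ij})$ equals

$$e^{(n_{ij}-\frac12)(v_j-u_i)^+}\,\big(1+(u_i-v_j)^+\big)^{-n_{ij}}$$

times a continuous positive function of $(p_{\max}q_{\max},\,v_j-u_i)\in[\frac1{rs},1]\times[-\infty,\infty]$. The exponential factors in (4) therefore combine to $e^{-\Phi}$, with

$$\Phi=\Big(n-\frac{r+s-1}2\Big)L+\frac12\sum_iu_i+\frac12\sum_j(L-v_j)-\sum_{ij}\Big(n_{ij}-\frac12\Big)(v_j-u_i)^+.$$

This is linear in the gaps, as in the level-set form of the Lovász extension [Lov83]. An inner gap with rectangle $R=A\times B$ has coefficient

$$n-\frac{r+s-1}2+\frac{r-|A|}2+\frac{s-|B|}2-n(R)+\frac{|A||B|}2=\lambda(R).$$

An outer gap to the right of $L$ has coefficient $(r-|A_\nu|)/2\ge\frac12$. One to the left of $0$ has coefficient $(s-|B_\nu|)/2\ge\frac12$.

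Call a gap *free* if it is inner and its rectangle is optimal. Collect the other gaps in a vector $y$. Then $\Phi=\lambda L+\sigma\cdot y$, where all entries of $\sigma$ are positive. The contribution of the fixed order to $t^\lambda\tilde Z(t)$ is

$$\int\phi(g)\,e^{-\sigma\cdot y}\prod_{ij}\big(1+(u_i-v_j)^+\big)^{-n_{ij}}\,dg.\tag{9}$$

Here $\phi$ is the product of a constant, $p_{\max}^{r/2}q_{\max}^{s/2}$, $\Theta(\mathbf m)$, and the continuous functions above. It depends on the gaps alone, because each of $u_i$, $L-v_j$ and $|v_j-u_i|$ is a sum of gaps. For the same reason:

> $(*)$ The function $\phi$ is bounded. It has a positive limit whenever some inner gaps tend to infinity and all other gaps stay fixed.

**Summing over the free gaps.** An order without free gaps contributes $O(e^{-cL})$ for some $c>0$. Suppose there are $k\ge1$ free gaps. We split (9) once more, according to their ranking by length, as in Hepp's sector decomposition [Hep66].

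In one sector, label the free gaps so that $g_1\le\dots\le g_k$, and call their rectangles $R_1,\dots,R_k$. Put

$$G_0:=1,\qquad G_l:=1+g_1+\dots+g_l,\qquad h_l:=\ln(G_l/G_{l-1}).$$

Let $\bar y$ be the sum of the inner gaps that are not free. Then $h_1+\dots+h_k=T:=\ln(1+L-\bar y)$, and

$$dg_1\cdots dg_{k-1}=e^{\sum_l(k-l)h_l}\,dh_1\cdots dh_{k-1}.$$

For each cell let $l(ij)$ be the largest $l$ with $(i,j)\in R_l^\circ$, or $0$ if there is none. On the sector,

$$\frac1k\;\le\;\rho_{ij}:=\frac{1+(u_i-v_j)^+}{G_{l(ij)}}\;\le\;1+\sum_\nu y_\nu .$$

Moreover,

$$\prod_{ij}G_{l(ij)}^{-n_{ij}}=\exp\Big(-\sum_lh_l\,n(R_l^\circ\cup\dots\cup R_k^\circ)\Big).$$

Thus the sector contributes

$$\int_{\bar y\le L}e^{-\sigma\cdot y}\int_{h_1+\dots+h_k=T}\chi(h,y)\,e^{\sum_l\mu_lh_l}\,dh\,dy,\qquad\mu_l:=\mu(\{R_l,\dots,R_k\}).\tag{10}$$

The function $\chi$ is $\phi\prod\rho_{ij}^{-n_{ij}}$ times the indicator of the sector, and it is bounded.

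Let $\bar\mu:=\max_l\mu_l$ and $K:=\{l:\mu_l=\bar\mu\}$. Let $h_l\to\infty$ for $l\in K$, keeping $y$ and the other $h_l>0$ fixed. The three factors of $\chi$ behave as follows.

- Each $g_l=G_{l-1}(e^{h_l}-1)$ stays fixed or tends to infinity. By $(*)$, $\phi$ has a positive limit.
- Each $\rho_{ij}$ converges, because $1/G_{l'}$ converges and so does $g_l/G_{l'}=(1-e^{-h_l})e^{-h_{l+1}-\dots-h_{l'}}$ for $l\le l'$.
- The condition $g_l\le g_{l+1}$ reads $1-e^{-h_l}\le e^{h_{l+1}}-1$. So the indicator converges for almost all values of the fixed variables, and its limit is $1$ if all fixed $h_l$ exceed $\ln2$.

For $l\in K$, substitute $h_l=\xi_l\,(T-\sum_{l'\notin K}h_{l'})$, with $\xi$ in the unit simplex. The Jacobian is $(T-\sum_{l'\notin K}h_{l'})^{|K|-1}$. Now divide (10) by $(1+L)^{\bar\mu}(\ln(1+L))^{|K|-1}$. Since $e^T\le1+L\le e^T(1+\bar y)$, the resulting integrand is at most a constant times

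$$(1+\bar y)^{|\bar\mu|}\,e^{-\sigma\cdot y}\prod_{l\notin K}e^{-(\bar\mu-\mu_l)h_l}.\tag{11}$$

This is integrable. The integrand converges almost everywhere, and its limit is positive on a set of positive measure. By dominated convergence, (10) is asymptotic to $c\,L^{\bar\mu}(\ln L)^{|K|-1}$ with $c>0$.

The sets $\{R_l,\dots,R_k\}$ are nested chains, so no sector grows faster than $L^\mu(\ln L)^\kappa$. Some sector attains this rate. To see this, take chains $U_0\subsetneq\dots\subsetneq U_\kappa$ attaining $\mu$. The sets $A\sqcup B^c$, for $A\times B\in U_\kappa$, are nested. Hence they are initial segments of some order of the points. In that order, rank the gaps of $U_0$ longest, those of $U_1\setminus U_0$ next, and so on.

Adding the finitely many sectors and using (5), we obtain

$$Z(t)\;\sim\;C_0\,t^{-\lambda}L^\mu(\ln L)^\kappa,\qquad0<C_0<\infty.\tag{12}$$

## 4 From the Transform to the Density

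Let $F(\varepsilon):=P(I\le\varepsilon|\mathbf n)$. Karamata's Tauberian theorem [BGT87, Th. 1.7.1′] states that if $Z(t)\sim t^{-\lambda}\Lambda(t)$ with $\Lambda$ slowly varying, then $F(\varepsilon)\sim\varepsilon^\lambda\Lambda(1/\varepsilon)/\Gamma(\lambda+1)$. This applies to (12). To differentiate the conclusion, we must exclude fast oscillations of the density. We do so with a flow that rescales $I$ and distorts the posterior only boundedly.

**Derivatives of $I$.** Write $\pi_{ij}=e^{\theta_{ij}}/\sum_{kl}e^{\theta_{kl}}$, with $\theta$ taken modulo constants. Put $\partial_{ij}:=\partial/\partial\theta_{ij}$, $\partial_{i+}:=\sum_j\partial_{ij}$ and $\partial_{+j}:=\sum_i\partial_{ij}$. Let

$$\ell_{ij}:=\ln\frac{\pi_{ij}}{\pi_{i+}\pi_{+j}},\qquad\Delta_{ij}:=\pi_{ij}-\pi_{i+}\pi_{+j},\qquad D_{ij}:=D(\pi_{ij}\|\pi_{i+}\pi_{+j}).$$

Then $D_{ij}=\pi_{ij}\ell_{ij}-\Delta_{ij}\ge0$ and $D_{++}=I$. Pinsker's inequality, applied within one row or column, gives $\Delta_{ij}^2\le I\min(\pi_{i+},\pi_{+j})$. All estimates below are uniform on the open simplex, and each has a counterpart with rows and columns exchanged.

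From $\partial_{ij}\pi_{kl}=\pi_{kl}(\delta_{ik}\delta_{jl}-\pi_{ij})$ we get

$$\partial_{kl}I=\pi_{kl}(\ell_{kl}-I)=\Delta_{kl}+O(I),\qquad\partial_{k+}I=D_{k+}-\pi_{k+}I=O(I).\tag{13}$$

A second differentiation gives

$$\partial_{ij}\partial_{kl}I=(\delta_{ik}\delta_{jl}-\pi_{ij})\partial_{kl}I-\pi_{kl}\partial_{ij}I+\pi_{kl}\Big(\delta_{ik}\delta_{jl}-\delta_{ik}\frac{\pi_{ij}}{\pi_{i+}}-\delta_{jl}\frac{\pi_{ij}}{\pi_{+j}}+\pi_{ij}\Big)=O(1).$$

Summing over $j$,

$$\partial_{i+}\partial_{kl}I=(\delta_{ik}-\pi_{i+})\partial_{kl}I-\pi_{kl}\partial_{i+}I-\frac{\pi_{kl}\Delta_{il}}{\pi_{+l}}=O(\sqrt I).\tag{14}$$

The sum of (14) over $l$ is $O(I)$, because $\sum_l\pi_{kl}\Delta_{il}/\pi_{+l}=\sum_l\Delta_{kl}\Delta_{il}/\pi_{+l}$. The sum over $k$ is $\partial_{il}I-\Delta_{il}+O(I)=O(I)$. We also have

$$\partial_{ij}\Delta_{kl}=O(1),\qquad\partial_{i+}\Delta_{kl}=(\delta_{ik}-\pi_{i+})\Delta_{kl}-\pi_{k+}\Delta_{il}=O(\sqrt I).$$

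Let $V_a$ range over the vector fields $\partial_{i+}$, $\partial_{+j}$ and $M:=\sum_{kl}\Delta_{kl}\partial_{kl}$. The product rule and the preceding estimates give

$$V_aI=O(I),\qquad V_aV_bI=O(I)\qquad\text{for all }a,b.\tag{15}$$

**A lower bound.** Choose a cell with $D_{kl}\ge I/(rs)$. If $\pi_{k+}\le1/(2rs)$, then (13) gives $\partial_{k+}I\ge I/(2rs)$. The case $\pi_{+l}\le1/(2rs)$ is symmetric. Otherwise, the inequality $D(x\|m)\le(x-m)^2/m$ gives $\Delta_{kl}^2\ge I/(4r^3s^3)$, while $MI=\sum_{ij}\Delta_{ij}^2+O(I^{3/2})$. So there are $c,\varepsilon_0>0$ such that

$$\sum_a(V_aI)^2\ge cI^2\qquad\text{for }0<I<\varepsilon_0.\tag{16}$$

**The flow.** On this region put $Y:=\ln I$ and

$$V:=\frac{\sum_a(V_aY)\,V_a}{\sum_b(V_bY)^2}.$$

Then $VY=1$. In the coordinates $\theta$, the posterior density is proportional to $\prod\pi_{ij}^{n_{ij}}$, and its logarithm has a bounded gradient. Hence each $V_a$ has bounded divergence with respect to the posterior. By (15) and (16), $V$ is smooth and bounded, and its divergence is bounded too.

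Let $S$ be a Borel set such that $S$ and $S+h$ lie below $\ln\varepsilon_0$. The time-$h$ flow of $V$ maps $\{Y\in S\}$ bijectively onto $\{Y\in S+h\}$. Liouville's formula then gives

$$P(Y\in S+h)\le e^{c'|h|}\,P(Y\in S).$$

Averaging over $h$ shows that the law of $Y$ is absolutely continuous below $\ln\varepsilon_0$. The same inequality shows that the logarithm of its density is $c'$-Lipschitz there. Consequently, for fixed $h>0$ and small $\varepsilon$,

$$e^{-c'h}\le\frac{F(e^h\varepsilon)-F(\varepsilon)}{h\,\varepsilon\,p(\varepsilon|\mathbf n)}\le e^{c'h}.$$

The numerator is asymptotic to $(e^{\lambda h}-1)F(\varepsilon)$. Letting $\varepsilon\to0$ and then $h\to0$ gives $\varepsilon\,p(\varepsilon|\mathbf n)\sim\lambda F(\varepsilon)$. This proves (3), with $C=C_0/\Gamma(\lambda)$.

## 5 The Coefficient and the Limiting Table

**A unique optimal rectangle.** Suppose that $R=A\times B$ is the only optimal rectangle. This is true for all $\mathbf n$ outside finitely many hyperplanes. Then $\mu=-n(R^\circ)$ and $\kappa=0$.

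Each order now has at most one free gap. By (11), restricting $y$ to a large bounded set changes the limit by arbitrarily little. On such a set, the variables

$$p_i\ (i\in A),\qquad q_j\ (j\in B),\qquad tp_i\ (i\notin A),\qquad tq_j\ (j\notin B)$$

stay in a compact subset of $(0,\infty)$. So $C_0$ is obtained by taking the locally uniform limit in (4) in these variables, and integrating it. By (6)–(8), the factors are as follows.

- A cell of $R$ gives $\sqrt{2\Pi}\,(tp_iq_j)^{n_{ij}-1/2}$.
- A cell of $R^\circ$ gives $\Gamma(n_{ij})L^{-n_{ij}}$, and its $X_{ij}$ tends to zero.
- Each row of $A$ and each column of $B$ gives $\gamma(\infty)=(2\Pi)^{-1/2}$.
- A column $j\notin B$, integrated over $\beta=tq_j$, gives $t^{-1/2}H_j$, with $H_j$ as below. Rows $i\notin A$ are symmetric.

Here

$$H_j=\iint\gamma(x_+)\prod_{i\in A}x_i^{n_{ij}-1}e^{-D(x_i\|\beta p_i)}\;\beta^{-1/2}\,d\beta\,dx.$$

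We have $\sum_iD(x_i\|\beta p_i)=D(x_+\|\beta)+x_+\mathrm{KL}(x/x_+\|p)$, and the integral over $\beta$ cancels $\gamma(x_+)$. Integrating over $x_+$ leaves

$$H_j=\prod_{i\in A}\Gamma(n_{ij})\cdot E\big[\mathrm{KL}(\xi^j\|p)^{-n_{Aj}}\big],$$

where $\xi^j$ is Dirichlet with parameters $(n_{ij})_{i\in A}$. Likewise let $\zeta^i$ be Dirichlet with parameters $(n_{ij})_{j\in B}$. Collecting the factors, we get

$$C=\frac{(2\Pi)^{(|A|-1)(|B|-1)/2}\;\Gamma(n)}{\Gamma(\lambda)\prod_{(i,j)\in R}\Gamma(n_{ij})}\iint W(p,q)\,dp\,dq.\tag{17}$$

Here $p$ and $q$ are probability vectors on $A$ and $B$, and

$$W:=\prod_{i\in A}p_i^{\,n_{iB}-\frac{|B|+1}2}\prod_{j\in B}q_j^{\,n_{Aj}-\frac{|A|+1}2}\prod_{j\notin B}E\big[\mathrm{KL}(\xi^j\|p)^{-n_{Aj}}\big]\prod_{i\notin A}E\big[\mathrm{KL}(\zeta^i\|q)^{-n_{iB}}\big].$$

The integral is finite because $C_0$ is.

**Closed form for regular counts.** If $R$ is the whole table, (17) is a product of two Dirichlet integrals. *For regular counts, $p(I|\mathbf n)\sim C\,I^{d/2-1}$ with*

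$$C=\frac{(2\Pi)^{d/2}}{\Gamma(d/2)}\cdot\frac{\mathcal N\big((n_{i+}-\frac{s-1}2)_i\big)\;\mathcal N\big((n_{+j}-\frac{r-1}2)_j\big)}{\mathcal N(\mathbf n)}.\tag{18}$$

This is the coefficient called $B(\mathbf n)$ in [HZ05].

**The table given small $I$.** Let $\mathbf n$ be arbitrary again. For a table $\mathbf k$ of nonnegative integers,

$$E\Big[\prod_{ij}\pi_{ij}^{k_{ij}}\,\Big|\,I\le\varepsilon\Big]=\frac{\mathcal N(\mathbf n+\mathbf k)}{\mathcal N(\mathbf n)}\cdot\frac{P(I\le\varepsilon|\mathbf n+\mathbf k)}{P(I\le\varepsilon|\mathbf n)}.$$

By (3), this is asymptotic to a constant times powers of $\varepsilon$, $\ln\frac1\varepsilon$ and $\ln\ln\frac1\varepsilon$. It is at most $1$, so it converges. All moments therefore converge, and hence so does the conditional law. The limit is carried by $\{I=0\}$.

If no optimal rectangle contains the support of $\mathbf k$, then adding $\mathbf k$ strictly increases $\lambda$, and the limiting moment is zero. If $R$ is the only optimal rectangle and contains that support, then adding $\mathbf k$ preserves $R$, $\lambda$ and $\mu$, and multiplies $W$ by $\prod(p_iq_j)^{k_{ij}}$. With (17), this answers the opening question.

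*Conditioned on $I\le\varepsilon$, the table $\boldsymbol\pi$ converges in law, as $\varepsilon\to0$, to a random product table $(p_iq_j)$ that vanishes outside an optimal rectangle. If that rectangle is unique, $(p,q)$ has density proportional to $W$.*

For regular counts, $p$ and $q$ are independent Dirichlet vectors with the parameters in (18). This agrees with the Jeffreys conditioning of Dawid and Lauritzen [DL01], which restricts a prior to a submodel by means of the Fisher metric.

## 6 Regularity and Computational Complexity

**Conditions on the margins.** If $R$ arises by deleting $x$ rows and $y$ columns, then

$$2\lambda(R)-d=2n(R^c)-x(s-1)-y(r-1)+xy.\tag{19}$$

Regularity means that (19) is positive for every proper rectangle. In particular, adding observations preserves it.

Deleting a single row or column shows that regularity requires

$$n_{i+}>\tfrac{s-1}2\quad\text{and}\quad n_{+j}>\tfrac{r-1}2\qquad\text{for all }i,j.\tag{20}$$

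These are exactly the conditions under which the integrals behind (18) converge. They are not sufficient. The table $\mathbf n^{(1)}$ satisfies them, so an expansion around interior product tables gives a finite coefficient there, but with the wrong exponent.

Twice as much is sufficient: *the counts are regular if all $n_{i+}\ge s-1$ and all $n_{+j}\ge r-1$.* Indeed, then $n(R^c)\ge\max\{x(s-1),y(r-1)\}$, which makes (19) positive.

No constant smaller than two works for all table sizes. Take Perks' prior with $r=s\ge4$, and put $r-2$ units in each diagonal cell. Deleting the first row and column makes (19) equal to $2(2r-1)/r^2-1<0$.

**Random data.** Let $r=s\to\infty$, use Perks' prior, and draw $N$ units independently and uniformly from the cells. Fix $\eta>0$. If $N\le(\frac12-\eta)r^2$, then (20) fails for large $r$.

Now let $N\ge(\frac12+\eta)r^2$. By (19), regularity holds if $n(R^c)\ge|R^c|/2$ for all $R$. Since $|R^c|\ge r(x+y)/2$, Chernoff's bound shows that a given $R$ violates this with probability at most $e^{-c_\eta r(x+y)}$. At most $(2r)^h$ rectangles have $x+y=h$, so the total failure probability tends to zero. *For uniform data, regularity sets in at half an observation per cell.*

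**Few rows.** For fixed $A$,

$$\lambda(A\times B)=n-\tfrac{|A|-1}2+\sum_{j\in B}\Big(\tfrac{|A|-1}2-n_{Aj}\Big).$$

A best $B$ consists of the columns with negative terms, or of one column with the smallest term if none is negative. So $\lambda$ can be computed in $O(2^rrs)$ operations. This is fast in feature selection with few classes.

**The general case.** We reduce from the clique problem [Kar72]. Take a graph with $N$ vertices and $m\ge1$ edges, and an even $k$ with $4\le k\le N$. The restriction to even $k$ is harmless, since one can add a vertex adjacent to all others. Put

$$c:=k(k-2)/2,\qquad Q:=km,\qquad r:=2QN+1,\qquad s:=2N+2.$$

Note that $c$ is even. Assign one row to each edge and one column to each vertex. Call the other rows and columns *padding*, and mark one padding row and one padding column by $\star$. Use Perks' prior and the following real counts:

- $Q$ in cell $(e,v)$ whenever $v$ is an endpoint of $e$;
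- $N+1-k$ in each cell $(e,\star)$;
- $Q(N-\deg v)+c/2$ in each cell $(\star,v)$;
- $rs$ wherever a padding row meets a padding column;
- $0$ elsewhere.

The sample has polynomial size. Deleting a padding row or column costs more than $d/2$. So consider deleting $x$ edge rows and $y$ vertex columns, with $x+y\ge1$. Let $z$ count the pairs consisting of a deleted edge and an undeleted endpoint of it.

The deleted cells hold $y(QN+c/2)+x(N+1-k)+Qz$ real units. Their virtual count lies strictly between $0$ and $1$. Hence (19) lies strictly between $J$ and $J+2$, where

$$J:=cy-x(2k-1-y)+2Qz.$$

If $z\ge1$ or $y\ge2k-1$, then $J\ge0$. Otherwise all deleted edges join deleted vertices, so $x=\binom y2-b$ for some integer $b\ge0$, and

$$J=\frac y2\big[(y-k)^2-1\big]+b\,(2k-1-y).$$

This is negative exactly when $y=k$ and $b=0$, that is, when the deleted vertices and edges form a $k$-clique. In that case $J=-k/2\le-2$.

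So $\lambda<d/2$ if the graph has a $k$-clique, and the counts are regular if it has none. Conversely, one rectangle suffices to certify that $\lambda<d/2$, or that the counts are not regular.

*Under Perks' prior, it is coNP-complete to decide from a complete sample whether $\lambda=d/2$, and also whether the counts are regular. Computing the exponent in (3) is therefore NP-hard.*

## 7 Incomplete Samples

**Setup.** Let $n_{i?}\ge0$ and $n_{?j}\ge0$ count the units for which only the row, or only the column, was observed. Under ignorable missingness [HZ05, Sec. 6], the posterior is proportional to

$$w(\boldsymbol\pi)=\prod_{ij}\pi_{ij}^{n_{ij}-1}\prod_i\pi_{i+}^{n_{i?}}\prod_j\pi_{+j}^{n_{?j}}.$$

Now $n$ includes the incomplete units, and $\mathcal N(\mathbf n)$ denotes the integral of this $w$. The notation $n(S)$ still refers to the cell counts $n_{ij}$.

**Changes to the derivation.** The decoupling step used only the homogeneity of $w$, so it is unchanged. In (8), the expectation gains the factors $X_{i+}^{n_{i?}}$ and $X_{+j}^{n_{?j}}$. Write

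$$X_{i+}=e^{(L-u_i)^+}X_i',\qquad X_{+j}=e^{v_j^+}X_j'',$$

and move the exponentials into $e^{-\Phi}$.

We check that $(*)$ survives. Since $m_{ij}=e^{L-u_i}p_{\max}q_j$, (7) shows that every moment of $X_i'$ is bounded. In a limit of the kind in $(*)$ the outer gaps are fixed, so there are two cases.

- If $L-u_i\to\infty$, then (7) gives $X_i'\to\lim p_{\max}>0$ in probability.
- If $L-u_i$ is fixed, then all $m_{ij}$ in row $i$ have finite limits, and the limit is positive in the column with $v_j=L$. So $X_i'$ converges in law to a positive variable.

Columns are symmetric, and the convergence is joint because the $X_{ij}$ are independent. The moment bounds give boundedness and uniform integrability. This proves $(*)$.

The distance $(L-u_i)^+$ is the sum of the inner gaps with $i\in A_\nu$, and $v_j^+$ is the sum of those with $j\in B_\nu$. So the coefficient of an inner gap in $\Phi$ becomes

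$$\lambda(R)=\tfrac12(|A|-1)(|B|-1)+n(R^c)+\sum_{i\notin A}n_{i?}+\sum_{j\notin B}n_{?j}.\tag{21}$$

The rest of Section 3 is unchanged. Section 4 also applies, since $\ln\pi_{i+}$ and $\ln\pi_{+j}$ have bounded gradients in $\theta$. In the regular case, the computation of Section 5 only gains the factors $(tp_i)^{n_{i?}}$ and $(tq_j)^{n_{?j}}$.

*The law (3) holds for incomplete samples with the cost (21). For regular counts, (18) holds with $n_{i+}+n_{i?}$ and $n_{+j}+n_{?j}$ in place of $n_{i+}$ and $n_{+j}$.*

## 8 Applications

**Choice of prior.** Let $r\le s$, and give each cell the virtual count $\alpha$. Before any data are seen, the cost is bilinear in $(|A|,|B|)$, so its minimum is attained at an extreme shape. The whole table costs $d/2$. A single row costs $\alpha(r-1)s$, and a single column costs $\alpha r(s-1)$, which is at least as much. A single cell costs more than either. The critical value is therefore

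$$\alpha_c=\frac{s-1}{2s}.$$

*The counts are regular for every sample if and only if $\alpha>\alpha_c$.* Jeffreys' value $\frac12$ is the smallest that works for all table sizes.

For $\alpha<\alpha_c$, the optimal rectangles of the prior are the single rows, together with the single columns if $r=s$. Perks' prior lies below $\alpha_c$, except for $r=s=2$, where it equals $\alpha_c$ and the whole table is optimal too. All the opposites involved are empty. By (3), the prior density of $I$ under Perks' prior satisfies

$$p(I)\sim\begin{cases}C\,I^{-1/r}&r<s,\\ C\,I^{-1/r}\ln\frac1I&r=s\ge3,\\ C\,I^{-1/2}\big(\ln\frac1I\big)^2&r=s=2.\end{cases}$$

For a $10\times10$ table this density is unbounded at zero, whereas the exponent $d/2-1$ would make it vanish like $I^{39.5}$.

**Testing independence.** Exact independence has probability zero, so the filters of [HZ05] compare $I$ with a small threshold $\varepsilon$. One may try to remove the threshold by taking a limit of Bayes factors, as in the encompassing-prior method [WGW10]:

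$$\lim_{\varepsilon\to0}\frac{P(I\le\varepsilon\mid\text{data})}{P(I\le\varepsilon)}.$$

By Section 5 this limit exists. It is the mean likelihood under the limiting table of the prior, divided by the mean likelihood under the prior itself. For Jeffreys' prior it is the usual Bayes factor for independence, with Jeffreys' prior on each margin.

For $\alpha<\alpha_c$, the limiting table occupies one row or one column. The limit is then zero as soon as two observed units differ in both variables. The same holds for Perks' prior with $r=s=2$: two such units make the counts regular, which removes the factor $(\ln\frac1\varepsilon)^2$. Under Perks' prior, this test therefore rejects independence even for a sample with the same positive count in every cell.

## 9 Conclusions

We have found the leading asymptotics at zero of the posterior density of mutual information, for every Dirichlet prior and every complete or incomplete sample. Given small $I$, the posterior concentrates on product tables inside the rectangles of least cost. The law proposed by Hutter and Zaffalon describes the case where the whole table is the only such rectangle, and recognizing that case is coNP-complete.

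The asymptotic laws are for fixed counts, and we have not bounded their rate of convergence. When several rectangles tie, we have proved that the coefficient exists and is positive, but we have not evaluated it.
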